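# Perfectly Sharp Parity Partition Coding and the Maximal-Error Capacity of Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of parity classifiers needed to make *every* category of a multi-label problem accurate is determined. If there are $K$ attributes and each classifier acts as an independent copy of a binary-input channel, the answer is $K/(1-H^*)+O(\sqrt K)$ classifiers in total. Here $H^*$ is the largest value of $H(X|Y)$ over all input distributions. Equivalently, $1-H^*$ is the capacity of binary linear codes, and of their cosets, under the maximal error criterion. For every binary asymmetric channel with positive capacity and unequal error rates, this is strictly below the average-error capacity found by Ahlswede and Gemma in 1971. At any higher rate, every choice of parities and decoder leaves exponentially many categories with exponentially small accuracy. The lower bound rests on a new entropy inequality for affine subspaces of the Boolean cube.

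## 1 Introduction

A multi-label classifier with $K$ binary attributes has to tell $2^K$ categories apart. Parity partition coding, proposed by Blake, Castiglione, Srinivasa and Brubaker [1], trains binary classifiers for the attributes and for some of their parities. It then decodes the $N$ outputs as a noisy codeword. That paper models the classifiers as independent binary asymmetric channels. It scores the ensemble by its *sharpness*, the fraction of categories whose accuracy reaches a threshold $\alpha$.

We ask how many classifiers are needed for sharpness exactly $1$. This is the same as asking for accuracy $\alpha$ under every distribution of categories, which matters because real attribute strings are far from uniform.

Two standard ways of passing from average to worst-case error are unavailable. First, a communication engineer can discard the worse half of the codewords and renumber the rest. A classifier cannot discard categories, and after renumbering its derived attributes would no longer be parities. Second, a linear code protects all its codewords equally on a symmetric channel, but a classifier's two error rates usually differ.

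We show that the best possible rate $K/N$ is
$$S=1-\max_{P_X}H(X|Y).$$
The main work is the lower bound on $N$, which must hold for every choice of parities and of their complements. For each code we give an explicit distribution of categories under which at least $K-NS$ bits of uncertainty remain after all classifiers have answered. This bound has no error term, and it allows a different channel for each classifier. Random parities match it.

## 2 Prior Work

Parity partition codes are a kind of error correcting output code [2]. The analysis in [1] appeals to Shannon's theorem for uniformly distributed attributes, and it estimates sharpness by sampling categories.

Elias [3] showed that linear codes achieve the capacity of the binary symmetric channel. Ahlswede [4] showed that they do not achieve capacity in general, and introduced separate capacities for algebraic codes. Ahlswede and Gemma [5] proved that on a binary channel, under *average* error, the capacity of linear codes is the mutual information at the uniform input. They also gave an example showing that their results do not extend to *maximal* error. Later treatments of asymmetric channels analyze codewords of typical composition [6] or add a nonlinear shaping step [7]. We know of no earlier formula for the maximal-error capacity of binary linear codes on a general channel.

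The quantity $\max H(X|Y)$ appears in cryptography as the commitment capacity of Winter, Nascimento and Imai [8]. It is also the redundancy suggested by Csiszár's universal linear source codes [9], whose error is small on average over each type class. Our construction needs a bound for each individual word. We get one from a high moment, using linear independence as Zyablov and Pinsker did for list decoding [10].

Our lower bound replaces channels by erasure-like channels, one coordinate at a time. Related comparisons are the less noisy order of Körner and Marton [11], and Samorodnitsky's inequalities [12] with their coding applications [13]. Wu [14] studies product measures conditioned on affine subspaces, as we do, and derives bounds on bit error over the symmetric channel. To pass from entropy to accuracy we use the smoothing method of Liu, van Handel and Verdú [15].

## 3 Problem Setup

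We write $\log$ for the base $2$ logarithm, $\ln$ for the natural logarithm, and $h$ for the binary entropy function.

**Definition 1.** A *parity partition code* is an injective affine map from $\mathbb F_2^K$ to $\mathbb F_2^N$. Thus each encoding function is a parity of attributes or the complement of one. The code is *linear* if no complements are used. It is *systematic* if its first $K$ functions are the primitive attributes.

We identify a category with its codeword. The categories then form an affine subspace $C\subseteq\mathbb F_2^N$ of dimension $K$.

Classifier $i$ is a channel $W_i(y|x)$ with binary input and an output alphabet of finite size $L\ge2$. Given the category $x$, the outputs $Y_i\sim W_i(\cdot|x_i)$ are independent. We write $\mathbb P_x$ and $\mathbb E_x$ for this law. The model of [1] has $L=2$, and larger $L$ allows quantized scores. A *decoder* is any map from output strings to $C$.

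**Definition 2.** A category $x$ is *$\alpha$-accurate* if the decoder returns $x$ with $\mathbb P_x$-probability at least $\alpha$. The *sharpness* is the fraction of categories that are $\alpha$-accurate.

**Definition 3.** For a channel $W$, let $H^*(W)$ be the maximum of $H(X|Y)$ over input distributions. The *sharp capacity* is $S(W)=1-H^*(W)$. The channel is *nondegenerate* if $0<H^*(W)<1$.

A channel is degenerate only if its output determines its input or is independent of it.

## 4 Complexity Analysis and Comparison to Average-Error Coding

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\epsilon>0$ and nondegenerate channels $U$ and $W$.*

*(a) If every classifier has channel $W$, the least $N$ that permits sharpness $1$ is*
$$N=\frac{K}{S(W)}+O(\sqrt K).$$
*This holds both among all parity partition codes and among systematic linear ones.*

*(b) If the primitive classifiers have channel $U$ and the parity classifiers have channel $W$, the least number of parity classifiers in a systematic code of sharpness $1$ is*
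$$N-K=\frac{H^*(U)}{1-H^*(W)}\,K+O(\sqrt K).$$

*(c) In the setting of (a), if $K/N\le S(W)-\epsilon$, some code and decoder give every category error $2^{-\Omega(N)}$. If $K/N\ge S(W)+\epsilon$, every code and decoder leave at least $2^{\epsilon N/2}-1$ categories with accuracy below $\exp\left(-\epsilon^2N/(36(L-1))\right)$.*

**Proof:** We use Theorems 3 and 4, proved below. Put $g=\sum_iS(W_i)-K$. By Theorem 3, sharpness $1$ requires $g\ge-c_1\sqrt N$. By Theorem 4, a systematic linear code attains it once $g\ge c_2\sqrt N$. The constants depend only on $\alpha$ and the channels.

In (a) we have $g=NS(W)-K$, and in (b) we have $g=(N-K)S(W)-KH^*(U)$. In both cases the sufficient condition can be met with $N=O(K)$, so solving for $N$ gives the claims. The first half of (c) is Theorem 4 with $g\ge\epsilon N$. The second half is Theorem 3 at the stated accuracy threshold. ∎

For comparison, let $\bar H(W)$ be $H(X|Y)$ at the uniform input. There are three rates:
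$$1-H^*(W)\ \le\ 1-\bar H(W)\ \le\ \max_{P_X}I(X;Y).$$
The first is the limit for parities when every category must be accurate. The second is the limit for parities under average error [5]. The third is Shannon's limit, for arbitrary derived attributes.

Both $I(X;Y)$ and $H(X|Y)$ are concave in the input distribution, and their sum $H(X)$ is stationary at the uniform input. So the two inequalities are strict together, exactly when the uniform input does not achieve Shannon capacity.

At rates between the first two, there are codes whose sharpness tends to $1$. A uniform sample of a fixed number of categories, as used in [1], will then almost never contain an inaccurate one. Yet by (c), exponentially many categories are almost always misclassified.

## 5 Lower Bound Techniques

The lower bound uses three tools. In this section and the next we write bits as signs $\pm1$. Let $\eta(s)=s\ln s$, with $\eta(0)=0$.

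### 5.1 Equalizing the Two Labels

For a channel $W$, let $P$ be an input distribution attaining $H^*(W)$. If $H^*(W)=0$, take $P$ uniform. In either case $P$ has full support. Let $\nu$ be the output distribution, and write the posterior as
$$Q(x|y)=\frac{P(x)W(y|x)}{\nu(y)}=\frac{1+x\mu(y)}2 .$$
Outputs with $\nu(y)=0$ never occur and are ignored. We regard $\mu\in[-1,1]$ as a random variable under $\nu$.

**Lemma 1.** *For each of the two inputs $x$,*
$$\sum_yW(y|x)\log\frac1{Q(x|y)}=H^*(W).\tag{1}$$
*Consequently*
$$\mathbb E\,\eta(1+\mu)\ge0\quad\text{and}\quad\mathbb E\,\eta(1-\mu)\ge0.\tag{2}$$

**Proof:** We have
$$H(X|Y)=-\sum_{x,y}P(x)W(y|x)\log\big(P(x)W(y|x)\big)+\sum_y\nu(y)\log\nu(y).$$
Its partial derivative in $P(x)$ is the left side of (1). At an interior maximum the two partial derivatives agree. Their average under $P$ is $H(X|Y)=H^*(W)$, which proves (1).

Since $\nu(y)(1+x\mu(y))=2P(x)W(y|x)$, it follows that
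$$\mathbb E\,\eta(1+x\mu)=2P(x)\sum_yW(y|x)\ln\big(2Q(x|y)\big)=2P(x)\,S(W)\ln2\ \ge0.\qquad∎$$

### 5.2 A Product Inequality

Let $\psi(z)=\eta(1-z)+z$ for $z\in[-1,1]$.

**Lemma 2.** *The function $\psi$ is nonnegative, and $\psi(uv)\ge\psi(u)\psi(v)$ for all $u,v\in[-1,1]$.*

**Proof:** The Taylor series gives $\psi(z)=z^2r(z)$, where
$$r(z)=\sum_{j\ge0}\frac{z^j}{(j+1)(j+2)}=\int_0^1\frac{1-s}{1-sz}\,ds .$$
The integral shows that $r$ is positive and increasing on $[-1,1]$, with $r(1)=1$. It suffices to show that $r(uv)\ge r(u)r(v)$.

If $u\le0$, then $uv\ge u$, so $r(uv)\ge r(u)\ge r(u)r(v)$. The case $v\le0$ is the same.

Suppose $u,v>0$. The coefficients of $r$ are positive and sum to $1$, so $r(z)=\mathbb Ez^J$ for a random integer $J\ge0$. Both $u^J$ and $v^J$ are nonincreasing in $J$. Chebyshev's association inequality therefore gives $\mathbb E[u^Jv^J]\ge\mathbb Eu^J\,\mathbb Ev^J$. ∎

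### 5.3 Replacing Soft Evidence by Hard Evidence

The next lemma trades the posterior mean $\mu$ for a variable that either fixes the bit or says nothing about it.

**Lemma 3.** *Let $\mu\in[-1,1]$ be a random variable that satisfies (2), and put $b=\mathbb E\mu$. Let $\tau$ equal $\operatorname{sign}(b)$ with probability $|b|$, and $0$ otherwise. Then every affine function $f$ that is nonnegative on $[-1,1]$ satisfies*
$$\mathbb E\,\eta(f(\mu))\ge\mathbb E\,\eta(f(\tau)).$$

**Proof:** Condition (2) is unchanged when $\mu$ is negated. By negating $\mu$ and reflecting $f$ if necessary, we may assume $b\ge0$.

If $f(0)=0$, then $f$ vanishes and there is nothing to prove. Otherwise $f(z)=c(1-vz)$ with $c>0$ and $|v|\le1$, and
$$\eta(f(z))=c\,\psi(vz)+\big[c(1-vz)\ln c-cvz\big].$$
The bracket is affine in $z$, and $\mu$ and $\tau$ have the same mean. So only the first term matters.

By (2), $\mathbb E\psi(\mu)=\mathbb E\eta(1-\mu)+b\ge b$. Lemma 2 now gives
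$$\mathbb E\psi(v\mu)\ge\psi(v)\,\mathbb E\psi(\mu)\ge b\,\psi(v)=\mathbb E\psi(v\tau).\qquad∎$$

## 6 Counting the Inaccurate Categories

Let $P_i,\nu_i,Q_i,\mu_i$ be the objects of Section 5.1 for the channel $W_i$. From now on, $P$, $\nu$ and $Q$ denote the corresponding products over $i$.

**Theorem 2.** *Let $W_1,\dots,W_N$ be any binary-input channels, and let $C$ be any affine subspace of dimension $K$. Draw $X$ from $P$ conditioned on $C$. Then*
$$H(X|Y)\ \ge\ K-\sum_{i=1}^NS(W_i).$$

In other words, imposing $m$ affine constraints on the input lowers the maximum of $H(X|Y)$ by at most $m$ bits, whatever their right-hand sides are.

**Proof:** For $z\in[-1,1]^N$ define
$$F(z)=2^{-K}\sum_{x\in C}\ \prod_{i=1}^N(1+x_iz_i).$$
This function is nonnegative, and it is affine in each coordinate. Write $\mu(y)=(\mu_i(y_i))_{i\le N}$.

For $x\in C$, the probability of the pair $(x,y)$ is $\nu(y)Q(x|y)/P(C)$. Also,
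$$\sum_{x\in C}Q(x|y)=2^{K-N}F(\mu(y)).$$
Hence the law of $Y$ is proportional to $\nu(y)F(\mu(y))$, and the posterior probability of $x\in C$ is $2^{N-K}Q(x|y)/F(\mu(y))$.

By (1), $\mathbb E_x[-\log Q(x|Y)]=\sum_iH^*(W_i)$ for every $x$. Therefore
$$H(X|Y)=K-\sum_iS(W_i)+\frac{\mathbb E_\nu\,\eta(F(\mu))}{\ln 2\cdot\mathbb E_\nu F(\mu)} .\tag{3}$$
It remains to show that the numerator is nonnegative.

Under $\nu$ the variables $\mu_i$ are independent, and each satisfies (2). Let $\tau_1,\dots,\tau_N$ be the corresponding variables of Lemma 3, independent of each other and of $\mu$. Condition on all coordinates but one and apply Lemma 3 to that coordinate. Doing this for each coordinate in turn gives
$$\mathbb E\,\eta(F(\mu))\ge\mathbb E\,\eta(F(\tau)).$$

Now take any $z\in\{-1,0,1\}^N$, with support $J$. Then $F(z)$ is $2^{|J|}$ times the fraction of codewords that agree with $z$ on $J$. Agreement imposes $|J|$ affine equations on $C$, so this fraction is either $0$ or at least $2^{-|J|}$. Thus $F(z)=0$ or $F(z)\ge1$, and in both cases $\eta(F(z))\ge0$. Since $\tau$ takes only such values, the numerator in (3) is nonnegative. ∎

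To turn uncertainty into misclassification we need one published result. It is the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [16], in the form used in [15].

Let $\rho=\rho_1\times\dots\times\rho_N$ be a product distribution on a finite set, and let $0<t<1$. Let $T$ be the averaging operator that independently resamples each coordinate $i$ from $\rho_i$ with probability $t$. Then every $\phi\ge0$ satisfies
$$\mathbb E_\rho\ln T\phi\ \ge\ \frac1t\ln\mathbb E_\rho\phi^t.\tag{4}$$

**Theorem 3.** *For any channels, any parity partition code, any decoder and any $\alpha\in(0,1)$, the number $B$ of categories that are not $\alpha$-accurate satisfies*
$$\log(1+B)\ \ge\ K-\sum_{i=1}^NS(W_i)-3\sqrt{(L-1)N\ln(1/\alpha)} .$$

**Proof:** Put $n=(L-1)N$ and $t=\sqrt{\ln(1/\alpha)/n}$. If $t\ge1$, the right side is negative, so assume $t<1$.

Let $\phi_x(y)$ indicate that the decoder returns $x$ on output $y$. Define
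$$G_x(y)=\sum_{y'}\phi_x(y')\prod_{i=1}^N\big((1-t)\mathbf 1[y_i=y_i']+t\big).$$
Since $\sum_x\phi_x=1$, we have $\sum_xG_x(y)=(1+t(L-1))^N\le e^{tn}$.

Let $T$ be the operator in (4) for $\rho=\mathbb P_x$. Its kernel has factors $(1-t)\mathbf 1[y_i=y'_i]+tW_i(y_i'|x_i)$, so $G_x\ge T\phi_x$. If $x$ is $\alpha$-accurate, (4) therefore gives
$$\mathbb E_x\ln G_x(Y)\ge\frac{\ln\alpha}t .$$

Define $q(x|y)=e^{-tn}G_x(y)/(1+B)$ for accurate $x$, and $q(x|y)=1/(1+B)$ for the other $B$ categories. Then $\sum_xq(x|y)\le1$ for each $y$. For any distribution of $X$ on $C$, Gibbs' inequality gives
$$\ln2\cdot H(X|Y)\le\mathbb E\ln\frac1{q(X|Y)}\le\ln(1+B)+tn+\frac{\ln(1/\alpha)}t .$$
The last two terms sum to $2\sqrt{n\ln(1/\alpha)}$. Take the distribution of Theorem 2 and use $2/\ln2<3$. ∎

## 7 Constructing a Perfectly Sharp Classifier

We return to additive notation in $\mathbb F_2^N$. Our decoder outputs a codeword $x$ that maximizes $Q(x|y)$. This is the Bayes decoder for the unfavorable distribution of Theorem 2.

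**Theorem 4.** *Fix a finite set of nondegenerate channels. There are constants $A,c>0$ with the following property. Suppose $W_1,\dots,W_N$ belong to this set and $g=\sum_iS(W_i)-K\ge0$. Then some systematic linear code gives every category an error probability of at most $A\,2^{-cg^2/N}$.*

**Proof:** By enlarging $A$ we may assume that $N$ is large. Put
$$m=N-K=\sum_iH^*(W_i)+g.$$
Let $S_0>0$ and $H_0>0$ be the least values of $S$ and $H^*$ on the given set of channels.

*Error events.* Fix any $x\in\mathbb F_2^N$. Under $\mathbb P_x$, the variables $\xi_i=\log(2Q_i(x_i|Y_i))$ are independent and uniformly bounded. By (1) they have means $S(W_i)$, whatever $x$ is. Hoeffding's inequality gives a constant $\kappa>0$ such that, for nonempty $J$ and $s\ge0$,
$$\mathbb P_x\Big[\sum_{i\in J}\big(\xi_i-S(W_i)\big)\le-s\Big]\le2^{-\kappa s^2/|J|}.\tag{5}$$

For $d\ne0$ define
$$e_x(d)=\mathbb P_x\big[\,Q(x+d|Y)\ge Q(x|Y)\ge2^{-m+g/2}\,\big].$$
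By (5) with $J=\{1,\dots,N\}$ and $s=g/2$, the error probability of a word $x$ in a linear code $C$ is at most
$$2^{-\kappa g^2/(4N)}+\sum_{d\in C\setminus\{0\}}e_x(d).\tag{6}$$

We need two bounds on $e_x$. First, $Q(\cdot|y)$ is a probability distribution, so at most $2^{m-g/2}$ words have mass at least $2^{-m+g/2}$. Hence
$$\sum_{d\neq 0}e_x(d)\le2^{m-g/2}.\tag{7}$$

Second, let $J$ be the support of $d$, and write $q_i=Q_i(x_i|Y_i)$. On the event defining $e_x(d)$ we have $\prod_Jq_i\le\prod_J(1-q_i)$. Multiplying by $\prod_Jq_i$ gives $\prod_Jq_i^2\le4^{-|J|}$, that is, $\sum_J\xi_i\le0$. By (5),
$$e_x(d)\le2^{-\kappa S_0^2|d|},\tag{8}$$
where $|d|$ is the Hamming weight.

*A bound for all words at once.* Let $C$ be the kernel of a uniformly random $m\times N$ binary matrix. Fix $\delta\in(0,1/2)$ with $h(\delta)<H_0$. Put $\beta=\kappa S_0^2\delta/2$ and $\ell=\lceil\beta N\rceil$, and let
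$$Z_x=\sum_{d\in C,\ |d|\ge\delta N}e_x(d).$$
Averaging over the matrix gives
$$\mathbb EZ_x^\ell=\sum_{d_1,\dots,d_\ell}2^{-m\cdot\operatorname{rank}(d_1,\dots,d_\ell)}\prod_{j=1}^\ell e_x(d_j),$$
where each $d_j$ has weight at least $\delta N$.

Sum over $d_\ell$, then over $d_{\ell-1}$, and so on. At each step there are two cases.

- The vector lies outside the span of the earlier ones. It raises the rank by one, so by (7) these choices contribute a factor of at most $2^{-g/2}$.
- The vector lies in that span. There are at most $2^{\ell-1}\le2^{\beta N}$ such choices, and by (8) each contributes at most $2^{-2\beta N}$.

Thus $\mathbb EZ_x^\ell\le\lambda^\ell$, where $\lambda=2^{-g/2}+2^{-\beta N}$. By Markov's inequality, $Z_x>2^{2/\beta}\lambda$ has probability at most $4^{-N}$. So with probability at least $1-2^{-N}$, we have $Z_x\le2^{2/\beta}\lambda$ for all $x\in\mathbb F_2^N$.

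*Choosing the code.* The probability that $C$ has a nonzero word of weight below $\delta N$ is at most $2^{Nh(\delta)-m}$, which tends to $0$. The last $m$ columns of the matrix are linearly independent with probability $\prod_{j=1}^m(1-2^{-j})>1/4$. In that case $C$ has dimension $K$ and is systematic.

For large $N$, some matrix therefore has all three desired properties. By (6), every category of its code has error at most
$$2^{-\kappa g^2/(4N)}+2^{2/\beta}\big(2^{-g/2}+2^{-\beta N}\big).$$
Since $g\le N$, this has the required form. ∎

## 8 Examples

**Unequal error rates always cost extra classifiers.** Consider a binary asymmetric channel that outputs $1$ with probability $w-r$ on input $0$, and $w+r$ on input $1$, where $r\neq0$. At the uniform input, the derivative of $I(X;Y)$ in $\mathbb P[X=1]$ is
$$2rh'(w)-h(w+r)+h(w-r)=\int_0^r\log\frac{1-s^2/w^2}{1-s^2/(1-w)^2}\,ds .$$
This vanishes only if $w=1/2$, that is, only if the two error rates are equal. In every other case Section 4 gives $H^*>\bar H$.

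**One-sided errors.** Suppose each classifier misses a present attribute with probability $\epsilon$ and never reports an absent one. Equation (1) gives $Q(0|0)=2^{-H^*}$ and $Q(1|0)=2^{-H^*/\epsilon}$. Hence
$$2^{-H^*}+2^{-H^*/\epsilon}=1,\qquad\text{while}\qquad\bar H=\frac{1+\epsilon}2\,h\Big(\frac\epsilon{1+\epsilon}\Big).$$

| $\epsilon$ | Small average error: $\bar H/(1-\bar H)$ | Sharpness $1$: $H^*/(1-H^*)$ | Increase |
|---|---|---|---|
| 0.5 | 2.213 | 2.271 | 3% |
| 0.1 | 0.319 | 0.351 | 10% |
| 0.01 | 0.0422 | 0.0516 | 22% |
| 0.001 | 0.00574 | 0.00763 | 33% |

*Table 1: Parity classifiers needed per primitive attribute as $K\to\infty$.*

As $\epsilon\to0$, the ratio of the two counts tends to $2$. Indeed, concavity and nonnegativity give $H^*\le2\bar H$. On the other hand, any fixed $p=\mathbb P[X=1]\in(0,1)$ gives $H(X|Y)\sim p\,\epsilon\log(1/\epsilon)$, and $p$ can be taken close to $1$.

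**The attributes must be binary.** Over $\mathbb F_3$, take the channel that reports only whether its input is zero. Here $\max H(X|Y)=1$, so the analogous formula predicts $\log3-1\approx0.58$ bits per classifier. Both directions fail.

- In a linear code, $x$ and $-x$ produce the same output. So no nonzero linear code makes every accuracy exceed $1/2$.
- The affine code $\{(a,a+1):a\in\mathbb F_3\}$ is decoded without error, at rate $\frac12\log3\approx0.79$.

## 9 Conclusion

In the independent-channel model, parity partition coding can make every category accurate at rates below $1-\max H(X|Y)$, and cannot at rates above it. This determines the maximal-error capacity of binary linear codes and their cosets, with an exponential strong converse.

The lower bound allows each classifier its own channel, so it also covers parities that get harder to learn as they get longer. The matching construction uses long parities and assumes that the channels do not depend on which parities are chosen. At rates between $1-H^*$ and $1-\bar H$, we have shown that the number of inaccurate categories is exponential, but we have not determined the best exponent.
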